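# The Price of Finite Termination: Nearly Tight Bounds for Finite-Precision Gradient Extrapolation on High-Dimensional Bilinear Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Extra-gradient methods are slow on ill-conditioned games. Nonlinear mixing of past gradients promises more. In exact arithmetic it solves a bilinear game with $r$ distinct singular values in $O(r)$ gradient calls, whatever the condition number $\kappa$. We determine how much of this survives when the iterates carry $\sigma$ bits per coordinate, the gradients are exact, and the method is otherwise arbitrary.

For quadratic problems of sufficiently large dimension and inverse-polynomial accuracy, we characterize the optimal number of calls for every known finite spectrum, up to logarithmic factors. Each root of a polynomial approximating $1/\lambda$ costs one call, plus one call for every $\sigma$ bits needed to distinguish that root from the spectrum. For bilinear games with $r$ singular values in dimension $\Omega(r^3)$, the worst case is $\min\{\kappa,\ r+r^2/\sigma\}$ up to polylogarithmic factors. In particular, when $\kappa=r^2$, no method that stores a bounded number of fixed-precision vectors improves on Chebyshev iteration by more than such factors.

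## 1 Introduction

Bilinear games are the basic model of the rotational dynamics that make adversarial training difficult. Extra-gradient solves them in about $\kappa^2$ gradient calls [2], and Chebyshev acceleration lowers this to about $\kappa$ [3]. Both use fixed coefficients. Nonlinear extrapolation is attractive because it adapts to the spectrum of the particular game.

He, Zhao, Xi and Ho [1] pursue this idea in AGE, which applies the vector epsilon algorithm (VEA) to past gradients. The classical guarantee that they recall needs an epsilon table as large as the degree of a minimal polynomial. Their implementation uses table size three and a safeguard against numerical instability. Could a better mixing rule obtain the classical guarantee with a short window and ordinary precision?

Existing theory does not decide this. Oracle lower bounds for linear problems allow exact real vectors. Rounding analyses concern particular recurrences. Known memory lower bounds use nonlinear instances or weaker oracles. We answer the question for all methods at once, by counting the bits in the points where gradients are requested. Our contributions are:

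- **A characterization for every spectrum.** A cost defined by the roots of a polynomial gives the optimal number of calls up to logarithmic factors. The lower bound needs high dimension and inverse-polynomial accuracy. The matching method, *PGE (Pencil Gradient Extrapolation)*, knows the spectrum and computes exactly between calls.
- **The worst case for $r$ singular values.** In the same regime it is $\min\{\kappa,\ r+r^2/\sigma\}$ up to polylogarithmic factors, whether or not the singular values are known.
- **Memory bounds.** In dimension $N=\Omega(r^3)$ with $\kappa=r^2$, finishing in $O(r)$ calls requires nearly $rN$ bits of memory. To our knowledge, this is the first superlinear memory lower bound for bilinear or quadratic problems with exact gradients. Conversely, in such dimensions nearly linear memory suffices if quasi-polynomially many calls are allowed.

**Outline:** Sec 2 gives the background and the model. Sec 3 describes PGE, and Sec 4 states the results. The proofs are in Sec A.1–A.4, and related work is discussed in Sec A.5.

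## 2 Background

Throughout, $C$ and $c$ denote positive absolute constants, $\log$ is the natural logarithm, and $\log^+=\max(\log,0)$. We write $s_k(X)$ for the $k$-th largest singular value of $X$.

### 2.1 Bilinear games

For a square matrix $A$, consider
$$\min_\theta\max_\phi\ \mathcal L(\theta,\phi)=\theta^\top A\phi-h_1^\top\theta-h_2^\top\phi .$$
With $\omega=(\theta,\phi)\in\mathbb R^N$, the gradient is
$$\nabla\mathcal L(\omega)=H\omega-h,\qquad H=H^\top,\quad \|h\|=1, \tag{1}$$
where $H=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ and we have normalized $h$. We scale the singular values of $A$ to lie in $[1/\kappa,1]$.

We also allow any invertible symmetric $H$ with $\|H\|\le1$ in (1). This covers quadratic zero-sum games and quadratic minimization. A method has *accuracy $\varepsilon$* if, on every instance, its output satisfies $\|\nabla\mathcal L(\hat\omega)\|\le\varepsilon$ with probability at least $1/2$.

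### 2.2 Nonlinear extrapolation and finite precision

If $A$ has $r$ distinct singular values, gradient descent-ascent is an affine iteration whose minimal polynomial has degree at most $2r$. Barring breakdown, VEA recovers the equilibrium from $O(r)$ exact iterates [4]. This property is called *finite termination*.

**Definition 2.1.** Let $\sigma\ge3$. A possibly randomized method with $T\ge1$ calls is a *$\sigma$-bit method* if, for each random seed, its sequence of call points takes at most $2^{\sigma NT}$ values as the instance varies.

The method receives exact gradients. Its computation, storage and output are unrestricted. The definition covers:

- methods that evaluate gradients at vectors of $\sigma$-bit numbers, such as AGE, Anderson acceleration or GMRES with any window;
- methods with $\sigma N$ *bits of memory* [9], which keep only that many bits between calls and compute each call point from those bits, the time and the seed.

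## 3 Proposed Method

### 3.1 The cost of a polynomial

Let $\Lambda\subset[-1,1]\setminus\{0\}$ have $\rho\ge2$ points and minimum gap $\Delta$. Put
$$\kappa=1/\min_{\lambda\in\Lambda}|\lambda|,\qquad L=\log(4\rho\kappa/\Delta),\qquad \chi=1+L/\sigma .$$
A complex polynomial $p$ is *admissible* if $|1-\lambda p(\lambda)|\le1/2$ on $\Lambda$. It then satisfies $1/2\le|p|\le3\kappa/2$ on $\Lambda$. Write $\delta_\zeta=\operatorname{dist}(\zeta,\Lambda)$. Counting roots with multiplicity, define
$$E(p)=\sum_{p(\zeta)=0}\log^+\frac1{\delta_\zeta},\qquad 
\operatorname{cost}_\sigma(\Lambda)=\inf_{p\text{ admissible}}\Big(1+\deg p+\frac{E(p)}\sigma\Big).$$

Applying the factors of $p(H)$ in turn may require high precision at every step. We instead embed $p$ in a matrix pencil whose determinant measures the total precision needed.

**Proposition 3.1.** *For every admissible $p$ of degree $n$ there is a pencil $M(z)=M_0-zM_1$ of size $n+1$ such that:*

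1. *$\det M(z)$ is a nonzero constant, and $\log|\det M|\le2E(p)+C(n+1)L$;*
2. *$\|M(\lambda)^{-1}\|\le R:=C\kappa\rho(n+1)^2$ on $\Lambda$;*
3. *the last diagonal entry $\tilde p$ of $M^{-1}$ satisfies $|1-\lambda\tilde p(\lambda)|\le5/8$ on $\Lambda$.*

### 3.2 PGE

Put $\gamma=2^{2-\sigma}$. Fix a $\gamma$-net of the unit ball that contains $0$ and has at most $(1+2/\gamma)^N\le2^{\sigma N}$ points. PGE makes calls only at these points.

Any $v$ in the ball has a greedy *digit expansion* $v=u_0+\gamma u_1+\gamma^2u_2+\cdots$ in the net. Since $Hu=\nabla\mathcal L(u)-\nabla\mathcal L(0)$, we obtain a vector $q$ with $\|q-v\|\le\delta$, together with the exact product $Hq$, in
$$O\big(1+\sigma^{-1}\log^+(1/\delta)\big) \tag{2}$$
calls. For complex vectors we expand the real and imaginary parts separately.

Choose $p$ within a factor two of the optimal cost. The generalized Schur decomposition [17] gives $M(z)=U\widetilde M(z)V^*$, with $U,V$ constant and unitary and $\widetilde M$ lower triangular. As $\det M$ is constant, so are the diagonal entries $a_t$ of $\widetilde M$. Put $\beta=U^*e_{n+1}$ and $\nu=1/(8R\sqrt{n+1})$.

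**Algorithm 1: PGE**

1. Set $\hat\omega=0$ and $g=-\nabla\mathcal L(0)$.
2. For $t=1,\dots,n+1$:
   - form $v_t=a_t^{-1}\big(\beta_t\,g/\|g\|-\sum_{s<t}\widetilde M_{ts}(H)q_s\big)$;
   - by digit expansion, obtain $q_t$ and $Hq_t$ with $\|q_t-v_t\|\le\nu/|a_t|$.
3. Set $x=\|g\|\operatorname{Re}\sum_tV_{n+1,t}\,q_t$. Update $\hat\omega\leftarrow\hat\omega+x$ and $g\leftarrow g-Hx$.
4. If $\|g\|\le\varepsilon$, return $\hat\omega$. Otherwise go to line 2.

The entries of $\widetilde M$ are affine, so $v_t$ and $Hx$ are combinations of vectors already known.

## 4 Theoretical analysis

### 4.1 A prescribed spectrum

**Theorem 4.1.** *Consider all problems (1) on $\mathbb R^N$ whose spectrum lies in $\Lambda$.*

*(a) For $\varepsilon\le1/2$, PGE, given $\Lambda$, is a deterministic $\sigma$-bit method of accuracy $\varepsilon$ with*
$$T\le C\,\chi\operatorname{cost}_\sigma(\Lambda)\log(1/\varepsilon).$$

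*(b) If $N\ge C\rho\log\rho$ and $\varepsilon\le1/(16\sqrt\rho)$, every $\sigma$-bit method of accuracy $\varepsilon$ has*
$$T\ge c\min\{\operatorname{cost}_\sigma(\Lambda)/\chi,\ N/\rho\}.$$
*If $\Lambda=-\Lambda$ and $N$ is even, this holds already for bilinear games.*

When $\sigma\ge L$ and $N$ is large, the two bounds differ only by a factor $O(\log(1/\varepsilon))$. As $\sigma\to\infty$, the cost reduces to the polynomial degree of classical Krylov theory.

### 4.2 Bilinear games with $r$ singular values

**Theorem 4.2.** *Let $r,\kappa\ge2$ and $\tau=\min\{\kappa,\ r+r^2/\sigma\}$. Suppose that $N\ge Cr(\tau+\log r)$ is even and $\varepsilon\le1/(23\sqrt r)$. On bilinear games with at most $r$ distinct singular values, all in $[1/\kappa,1]$, the optimal number of calls of a $\sigma$-bit method satisfies*
$$\frac{c\,\tau}{\log^7r}\ \le\ T\ \le\ C\,\tau\log^2(\kappa/\varepsilon).$$
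*The lower bound holds even if the singular values are known. The upper bound uses only $r$ and $\kappa$.*

*The lower bound also holds for convex quadratics with at most $r$ distinct eigenvalues in $[1/\kappa,1]$, with $\sqrt\kappa$ replacing $\kappa$ in $\tau$.*

Thus, at any fixed word length, about $\sqrt\kappa$ distinct singular values already force nearly the full Chebyshev cost $\kappa$. Exact arithmetic would finish in $O(\sqrt\kappa)$ calls. Neither a longer window nor reorthogonalization closes this gap.

### 4.3 Limited memory

**Corollary 4.3.** *Let $\kappa=r^2$, let $N\ge Cr^3$ be even, and let $\varepsilon\le1/(23\sqrt r)$. On the games of Theorem 4.2, a method with $\sigma N$ bits of memory needs $cr^2/(\sigma\log^7r)$ calls. In particular, $O(r)$ calls require $\Omega(rN/\log^7r)$ bits as $r\to\infty$.*

This is immediate from Theorem 4.2. The next theorem shows that the memory threshold is right up to logarithms. It also limits how much stronger the tradeoff could be.

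**Theorem 4.4.** *Let $2\le r\le N$, $\kappa\ge2$, $\varepsilon\le1/2$ and $B=r\log\kappa+\log(1/\varepsilon)$. Bilinear games with at most $r$ distinct, unknown singular values in $[1/\kappa,1]$ can be solved deterministically to accuracy $\varepsilon$:*

*(a) with $O(r)$ calls and $O(NB)$ bits of memory;*

*(b) with $(B+\log N)^{O(\log r)}$ calls and $O(N\log^3(\kappa N/\varepsilon)+rB)$ bits of memory.*

## 5 Conclusion

With exact iterates, the complexity of a high-dimensional bilinear game is governed by the degree of a polynomial. With finite-precision iterates, the distances from its roots to the spectrum enter as well, for every mixing rule.

Two gaps remain. Our hard games have large multiplicities, and we do not know the smallest dimension in which the bounds hold. For nearly linear memory and $\kappa\gg r^2$, the optimal number of calls lies between nearly $r^2$ and the quasi-polynomial bound of Theorem 4.4(b).

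## A Appendix

In Sec A.1 and A.2 we put $\eta=\Delta/(4\rho)$.

### A.1 Analysis of PGE

**Proof of Proposition 3.1.** If $n=0$, take $M=1/p$. Assume $n\ge1$.

*Step 1: shift the polynomial.* Fix $\lambda\in\Lambda$. Then
$$\frac{p(z)}{p(\lambda)}=\prod_{p(\zeta)=0}\Big(1-\frac{z-\lambda}{\zeta-\lambda}\Big). \tag{3}$$
If no ratio $|z-\lambda|/|\zeta-\lambda|$ lies in $[1/(10n),2]$, then $|p(z)|\ge0.9|p(\lambda)|>1/8$. So the set $\{|p|\le1/8\}$ is covered by $n$ annuli about $\lambda$, each with ratio of radii $20n$.

Changing variables in the area integral and summing over $\lambda$ gives
$$\int_{|w|\le1/8}\ \sum_{p(\zeta)=w}\frac{d^2w}{|p'(\zeta)|^2\delta_\zeta^2}=\int_{|p|\le1/8}\frac{d^2z}{\delta_z^2}\le2\pi\rho n\log(20n).$$
Hence for some $|w|\le1/8$, the polynomial $\tilde p=p-w$ has simple roots, and the vector $u_\zeta=1/(\tilde p'(\zeta)\delta_\zeta)$, indexed by those roots, has $\|u\|^2\le C\rho n^2$. On $\Lambda$ we have $|1-\lambda\tilde p|\le5/8$ and $3/8\le|\tilde p|\le2\kappa$.

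*Step 2: the shift has small cost.* Put $\Pi_\lambda=\prod_{p(\zeta)=0}(1+\eta/|\zeta-\lambda|)$. On the circle $|z-\lambda|=\eta$, formula (3) gives $|p(z)-p(\lambda)|\le|p(\lambda)|(\Pi_\lambda-1)$. Therefore
$$|\tilde p(z)/\tilde p(\lambda)|\le1+2(\Pi_\lambda-1)\le\Pi_\lambda^2 .$$
By Jensen's formula, $\sum_{\tilde p(\zeta)=0}\log^+(\eta/|\zeta-\lambda|)\le2\log\Pi_\lambda$.

Every point is at distance at least $\Delta/2$ from all but one element of $\Lambda$. Thus $\sum_\lambda\log\Pi_\lambda\le E(p)+2n$, and
$$E(\tilde p)\le2E(p)+4n+n\log(1/\eta). \tag{4}$$

*Step 3: form the pencil.* With $\zeta$ ranging over the roots of $\tilde p$, put
$$M(z)=\begin{pmatrix}\operatorname{diag}\big((\zeta-z)/\delta_\zeta\big)&u\\ \mathbf 1^\top&0\end{pmatrix}.$$
The partial fraction expansion $1/\tilde p(z)=\sum_\zeta\delta_\zeta u_\zeta/(z-\zeta)$ shows that
$$\det M(z)=\tilde p(z)^{-1}\prod_\zeta\frac{\zeta-z}{\delta_\zeta},$$
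which is constant. Evaluating at a point of $\Lambda$ gives $|\det M|\le\frac83\prod_\zeta(1+2/\delta_\zeta)$. Together with (4), this proves claim 1.

The solution of $M(\lambda)(y,x)=(e,e_0)$ is
$$x=\tilde p(\lambda)\Big(e_0-\sum_\zeta\frac{\delta_\zeta e_\zeta}{\zeta-\lambda}\Big),\qquad y_\zeta=\frac{\delta_\zeta}{\zeta-\lambda}(e_\zeta-u_\zeta x).$$
Since $\delta_\zeta\le|\zeta-\lambda|$ for $\lambda\in\Lambda$, claims 2 and 3 follow. ∎

**Proof of Theorem 4.1(a).** We first bound $n$. The interpolant $(1-\prod_\lambda(1-z/\lambda))/z$ is admissible and has modulus at least $1$ on $\Lambda$. By Cauchy's estimate, its derivative is at most $(4\kappa)^\rho$ on $|z|\le2$. Its roots therefore satisfy $\delta_\zeta\ge(4\kappa)^{-\rho}$, and
$$\operatorname{cost}_\sigma(\Lambda)\le\rho+\rho^2\log(4\kappa)/\sigma .$$
Consequently $\log(R/\nu)=O(L)$.

One pass of Algorithm 1 produces
$$\widetilde M(H)q=\beta\otimes g/\|g\|+e,\qquad \|e\|\le\nu\sqrt{n+1}=1/(8R).$$
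Diagonalizing $H$ shows that $\|\widetilde M(H)^{-1}\|\le R$. By triangularity, the leading principal blocks satisfy the same bound. Hence $\|v_t\|\le2R$ and $|a_t|\ge1/R$.

The last block of $Vq$ is within $1/8$ of $\tilde p(H)g/\|g\|$. Taking real parts does not increase the residual, so each pass multiplies $\|g\|$ by at most $3/4$. By (2), a pass uses
$$C\sum_t\Big(1+\frac{\log(R|a_t|/\nu)}\sigma\Big)\le C\Big(n+1+\frac{E(p)+(n+1)L}\sigma\Big)\le C\chi\operatorname{cost}_\sigma(\Lambda)$$
calls, because $\prod_t|a_t|=|\det M|$. ∎

### A.2 The lower bound for a prescribed spectrum

The proof reverses the construction of PGE. Every successful method generates a pencil. The number of bits bounds its determinant, and the determinant bounds $E(p)$.

**Proof of Theorem 4.1(b).** Write $\Lambda=\{\lambda_1,\dots,\lambda_\rho\}$. Put $d=N$, or $d=N/2$ in the bilinear case, and $m=\lfloor d/\rho\rfloor$. Let $D$ be a $d\times d$ diagonal matrix in which each $\lambda_i$ occurs $m$ or $m+1$ times. Let $A=O^\top DO$, with $O$ Haar orthogonal.

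Take $H=A$ and $h=e_1$. In the bilinear case, take instead the game with matrix $A$ and $h=(e_1,0)$. In either case, a call amounts to at most two products with $A$.

By averaging, fix a seed for which the method finds $\hat x$ with $\|A\hat x-e_1\|\le\varepsilon$ with probability at least $1/2$ over $O$. Put $n=2T+2$. We may assume $T\le cN/\rho$, so that $m\ge C(n+\log\rho)$.

*Step 1: normalize the calls.* Round $\hat x$ to a fixed $1/(16\sqrt\rho)$-net of the ball of radius $2\kappa$. On success, the rounded output satisfies
$$\|A\hat x-e_1\|\le1/(8\sqrt\rho),\qquad\|\hat x\|\le2\kappa. \tag{5}$$
Apply Gram–Schmidt to $e_1$, the vectors multiplied by $A$, and $\hat x$, in that order. Skip dependent vectors, and pad at the end by a fixed rule.

This gives $Q=[q_1,\dots,q_n]$ with orthonormal columns, $q_1=e_1$ and $\hat x=Qa$. Each $q_t$ is determined by $Aq_1,\dots,Aq_{t-1}$. The number of possible matrices $Q$ is at most
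$$\mathcal N=2^{2\sigma dT}(1+64\kappa\sqrt\rho)^d .$$

*Step 2: extract a pencil.* Given its values on a subspace, a Haar matrix is Haar between the complements of that subspace and of its image. This remains true as further values of $O$ or $O^\top$ are revealed adaptively. We can therefore generate $O$ during the run.

Put $y_t=Oq_t$, and let $\xi_1,\dots,\xi_n$ be independent Gaussian vectors with covariance $I_d/m$. Before step $t$, the matrix $O$ has been revealed on $S=\operatorname{span}\{q_s,Aq_s:s<t\}$, and $OS=\operatorname{span}\{y_s,Dy_s:s<t\}$.

Send the component of $q_t$ orthogonal to $S$ in the direction of the projection of $\xi_t$ onto $(OS)^\perp$. Then reveal $Aq_t=O^\top Dy_t$ using independent randomness. Each $y_t$ lies in $OS+\mathbb R\xi_t$. Collecting the vectors as columns,
$$Y=YF_0+DYF_1+\Xi\,\Gamma,$$
where $F_0,F_1$ are strictly upper triangular and $\Gamma$ is diagonal, with $\Gamma_{11}=1/\|\xi_1\|$.

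Let $Y_i$ and $\Xi_i$ be the blocks of rows belonging to $\lambda_i$. Then
$$Y_i=\Xi_iP(\lambda_i),\qquad P(z)=\Gamma(I-F_0-zF_1)^{-1}.$$
The matrix $P$ is an upper triangular polynomial of degree less than $n$, with constant determinant $\det\Gamma$.

The singular values of a standard $k\times n$ Gaussian matrix, $k\ge n$, lie within $\sqrt n+t$ of $\sqrt k$ except with probability $2e^{-t^2/2}$ [22]. So with probability at least $0.9$, all singular values of all the $\Xi_i$ lie in $[1/2,2]$. Since $\|Y_i\|\le1$, this implies
$$\|P(\lambda_i)\|\le2,\qquad\det(Y_i^\top Y_i)\le4^n(\det\Gamma)^2,\qquad\Gamma_{11}\ge\frac1{2\sqrt\rho}. \tag{6}$$

*Step 3: few bits force a large determinant.* Fix one possible $Q$. Then $Y=OQ$ is distributed as $G(G^\top G)^{-1/2}$ for a standard $d\times n$ Gaussian matrix $G$, and this factor is independent of $G^\top G$. With $k=\lfloor m/8\rfloor$, it follows that
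$$\mathbb E\prod_i\det(Y_i^\top Y_i)^{-k}=\frac{\prod_i\mathbb E\det(G_i^\top G_i)^{-k}}{\mathbb E\det(G^\top G)^{-k\rho}} .$$

Each $\det(G_i^\top G_i)$ is a product of $n$ independent chi-square variables with at least $m/2$ degrees of freedom. Such a variable with $l$ degrees of freedom has negative $k$-th moment $\prod_{s=1}^k(l-2s)^{-1}\le(4/m)^k$. By Jensen's inequality, the denominator is at least $d^{-nk\rho}$. The expectation is therefore at most $(8\rho)^{nk\rho}$.

Apply Markov's inequality and a union bound over $Q$. With probability at least $0.9$, the actual run satisfies
$$\prod_i\det(Y_i^\top Y_i)^{-k}\le10\,\mathcal N(8\rho)^{nk\rho}.$$
Fix a run on which this inequality, (5) and (6) all hold. Since $k\rho\ge d/32$, we obtain
$$\log(1/|\det\Gamma|)\le CT(\sigma+L). \tag{7}$$

In particular, $M(z)=P(z)^{-1}=M_0-zM_1$ exists and is a pencil. The numbers $2s_l(M(\lambda_i))$, $l\le n$, are at least $1$, and their product is $2^n/|\det\Gamma|$.

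Now $M_1=(M(\lambda_1)-M(\lambda_2))/(\lambda_2-\lambda_1)$. The inequality $s_{2l-1}(X+X')\le s_l(X)+s_l(X')$ gives
$$s_{2l-1}(M_1)\le\Delta^{-1}\cdot2s_l(M(\lambda_1))\cdot2s_l(M(\lambda_2)).$$
Together with (7), this yields
$$\sum_l\log^+s_l(M_1)\le CT(\sigma+L). \tag{8}$$

*Step 4: extract a polynomial.* Put $v=e_1/\Gamma_{11}$ and $p(z)=v^\top P(z)a$. Block $i$ of $O(e_1-A\hat x)$ equals $\Xi_iP(\lambda_i)(e_1-\lambda_ia)$. The first entry of $P(\lambda_i)(e_1-\lambda_ia)$ is $\Gamma_{11}(1-\lambda_ip(\lambda_i))$. By (5) and (6),
$$|1-\lambda_ip(\lambda_i)|\le2\cdot2\sqrt\rho\cdot\frac1{8\sqrt\rho}=\frac12 .$$
So $p$ is admissible and has degree less than $n$.

*Step 5: locate its roots.* Consider the bordered pencil
$$\widehat M(z)=\begin{pmatrix}M(z)&a\\v^\top&0\end{pmatrix},\qquad\det\widehat M(z)=-p(z)\det M .$$
We have $\|a\|\le2\kappa$, $\|v\|\le2\sqrt\rho$ and $|p(\lambda_i)|\ge1/2$. The block inverse formula and (6) give $\|\widehat M(\lambda_i)^{-1}\|\le C\kappa\sqrt\rho$. Define
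$$X=\sum_i\widehat M(\lambda_i)^{-1}(M_1\oplus0),\qquad\text{so that}\quad s_l(X)\le C\kappa\rho^{3/2}s_l(M_1\oplus0).$$

Put $\widehat M$ in generalized Schur form. All the summands of $X$ become triangular in one basis. Each root $\zeta$ of $p$, with multiplicity, then contributes the eigenvalue
$$\mu_\zeta=\sum_i\frac1{\zeta-\lambda_i}.$$
If $\delta_\zeta\le\eta$, then $|\mu_\zeta|\ge1/\delta_\zeta-2\rho/\Delta\ge1/(2\delta_\zeta)$. Hence every root satisfies
$$\log^+(1/\delta_\zeta)\le\log^+|\mu_\zeta|+\log(2/\eta).$$

Weyl's inequality [21] bounds the product of the $l$ largest eigenvalue moduli by the product of the $l$ largest singular values. With (8), it gives
$$E(p)\le\sum_l\log^+s_l(X)+n\log(2/\eta)\le CT(\sigma+L).$$
Therefore $\operatorname{cost}_\sigma(\Lambda)\le C\chi T$. ∎

### A.3 A hard spectrum

The next lemma refines the potential argument of [6]. It permits exceptional points and reaches the exponent $1/2$.

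**Lemma A.1.** *Let $\ell\ge C$ and $j\ge1$ be integers. Put $K=e^\ell$ and $x_k=\exp(k/(2j\ell^2))$ for $0\le k<2j\ell^3$. Suppose that a polynomial $g$ has $g(0)=1$, and that $|g|\le3/4$ on the disks $|x-x_k|\le x_ke^{-2j}$ for all but $j$ indices $k$. Then $\deg g\ge c\sqrt K/\ell$.*

*Proof.* Put $b=\ell^{-2}$ and $\alpha=1/2-1/\ell$. Divide $[1,K)$ into cells of logarithmic length $b$. Each cell contains $2j$ of the points, so we can select $j$ non-exceptional ones. Share the mass $\int_{\rm cell}t^{-1-\alpha}dt$ equally among them. The resulting weights $w_k$ have total mass at least $1$.

For $u>0$, define
$$U(u)=\sum_kw_k\log\frac{\max\{|x_k-u|,\ x_ke^{-2j}\}}u .$$
Average $\log|g|$ over the boundary circles of the selected disks with these weights. Since $|x_k-\zeta|\ge|x_k-|\zeta||$, Jensen's formula gives
$$\log(3/4)\ge\sum_{g(\zeta)=0}U(|\zeta|).$$
It suffices to prove $U(u)\ge-C\ell/\sqrt K$ for all $u>0$. For $u\le1/2$, every term of $U$ is nonnegative.

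For $u\ge1/2$, compare $U$ with
$$V(u)=\int_1^K\log|1-t/u|\;t^{-1-\alpha}\,dt .$$
Over $(0,\infty)$, this classical integral equals $(\pi/\alpha)\cot(\pi\alpha)\,u^{-\alpha}\ge u^{-\alpha}/\ell$. The part over $(0,1)$ is nonpositive. The part over $(K,\infty)$ is at most $\int_K^\infty\log(2t)\,t^{-1-\alpha}dt\le C\ell/\sqrt K$. Thus
$$V(u)\ge u^{-\alpha}/\ell-C\ell/\sqrt K. \tag{9}$$

Write $t=ue^y$ and $\psi(y)=\log|1-e^y|$. On a cell at distance at least $b$ from $y=0$, the function $|\psi'|$ varies by a bounded factor. Passing from $V$ to $U$ on all such cells therefore loses at most
$$Cb\,u^{-\alpha}\int_{|y|\ge b}e^{-\alpha y}|\psi'(y)|\,dy\le Cb\log(1/b)\,u^{-\alpha}.$$

At most three cells remain. Each has mass at most $2bu^{-\alpha}$ and contributes a nonpositive amount to $V$. In such a cell, order the selected points by $|y|$. The first has logarithmic term at least $-3j$. For $l\ge1$, point number $l+1$ has $|y|\ge lb/(4j)$, so its term is at least $\log(lb/(8j))$. The average of these $j$ terms is at least $-C\log(1/b)$.

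Hence $U(u)\ge V(u)-Cb\log(1/b)u^{-\alpha}$. For large $\ell$ we have $Cb\log(1/b)\le1/\ell$, and (9) completes the proof. ∎

**Proof of the lower bounds in Theorem 4.2.** If $r$ or $\kappa$ is bounded, the claim follows from $T\ge1$. Assume both are large, and put
$$\ell=\lfloor2\log\min(\kappa,r^2)\rfloor,\qquad j=\lfloor r/(2\ell^3)\rfloor,\qquad\Lambda=\{\pm\sqrt{x_k/K}\}.$$
This spectrum is allowed. It has $\rho\le2r$, $\Delta\ge r^{-3}$ and $\chi=O(\log r)$. Also $j\ge cr/\log^3r$, so $e^{-j}\le r^{-6}$.

Let $p$ be admissible of degree $n\le r^2$. Call $\lambda\in\Lambda$ *bad* if $p$ has a root within $e^{-j}$ of it. Distinct bad points use distinct roots. If more than $j$ points are bad, then $n\ge j$ and $E(p)\ge j^2$.

Suppose instead that at most $j$ points are bad. Let $\lambda$ be any other point, and let $|z-\lambda|\le|\lambda|e^{-2j}$. By (3), $zp(z)/(\lambda p(\lambda))$ is a product of $n+1$ factors, each within $e^{-j}$ of $1$. The product is therefore within $1/6$ of $1$. So $f(z)=1-zp(z)$ satisfies $|f|\le3/4$ on this disk.

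Define $g$ by $g(Kz^2)=(f(z)+f(-z))/2$. Since $|\sqrt{1+w}-1|\le|w|$ for $|w|<1$, Lemma A.1 applies and gives $n+1\ge c\sqrt K/\ell$. Combining the cases,
$$\operatorname{cost}_\sigma(\Lambda)\ge\min\{r^2,\ j+j^2/\sigma,\ c\sqrt K/\ell\}\ge c\tau/\log^6r .$$
Theorem 4.1(b) now gives the bound.

For convex quadratics, take $\ell=\lfloor\log\min(\kappa,r^4)\rfloor$, $\Lambda=\{x_k/K\}$ and $g(x)=f(x/K)$. Then $\Delta\ge r^{-5}$, and the same argument applies. ∎

### A.4 Unknown spectra and limited memory

We first note that approximate moments determine a good polynomial. Let $\mathcal F$ consist of the real polynomials $f$ of degree at most $2r$ with $f(0)=1$ and coefficient $\ell_1$-norm at most $K_0=(1+\kappa^2)^r$. It contains $\prod_s(1-\lambda^2/s^2)$, taken over the distinct singular values, which annihilates $H$.

Suppose the moments $h^\top H^kh$, $k\le4r$, are known to within $\varepsilon^2/(32K_0^2)$. They determine $\|f(H)h\|^2$ to within $\varepsilon^2/32$ on $\mathcal F$. Minimize this estimate and round the coefficients to $O(B)$ bits. We obtain $f=1-\lambda p$ with $\|f(H)h\|\le\varepsilon/2$. It remains to compute $p(H)h$ to within $\varepsilon/2$.

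**Proof of Theorem 4.4(a) and of the upper bound in Theorem 4.2.** Generate the vectors $H^kh$ successively, rounding each to a net of radius $e^{-CB}$. Errors accumulate additively because $\|H\|\le1$. One pass gives the moments, and a second gives $p(H)h$. We store $O(1)$ vectors and $O(r)$ scalars, which proves Theorem 4.4(a). Performing each product by (2) instead gives a $\sigma$-bit method with $O(r+rB/\sigma)$ calls.

For the term $\kappa$, take the normalized Chebyshev polynomial $f$ in $\lambda^2$ for the interval $[\kappa^{-2},1]$, of degree $k=O(\kappa\log(1/\varepsilon))$. It satisfies $|f|\le1$ on $[-1,1]$ and $|f|\le\varepsilon/2$ on the spectrum.

By Markov's polynomial inequality, $p=(1-f)/\lambda$ has Chebyshev coefficients $O(k^2)$. An error $\delta$ per step in the three-term Chebyshev recurrence causes error $O(k^2\delta)$ in each vector. So $\delta=c\varepsilon/k^5$ suffices, and (2) gives $O(\kappa\log^2(\kappa/\varepsilon))$ calls. ∎

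**Proof of Theorem 4.4(b).** To *read* $w$ at scale $t$ with error $\delta$ means to compute $\varphi\in[-\frac12,\frac12]^N$ such that $\|tw-\varphi-k\|_\infty\le\delta$ for some $k\in\mathbb Z^N$. At any scale, one call reads $h$, and two calls read $Hu$ for a stored $u\in\{-1,0,1\}^N$. This needs $O(\log(1/\delta))$ stored bits per coordinate.

Let $\|w\|\le\sqrt N$. Read $w$ at the scales $2^i$ with error $1/8$, obtaining $\varphi_i$ with associated integer vectors $k_i$. For $i_0=-\lceil\log_2(8\sqrt N)\rceil$ we have $k_{i_0}=0$.

The vector $u_i=k_i-2k_{i-1}$ is within $3/8$ of $2\varphi_{i-1}-\varphi_i$ in each coordinate. So it lies in $\{-1,0,1\}^N$ and is determined by two consecutive readings. Telescoping gives
$$\Big\|w-\sum_{i_0<i\le I}2^{-i}u_i\Big\|\le2^{-I}\sqrt N. \tag{10}$$

Take $I=\lceil\log_2(2(1+|t|)\sqrt N/\delta)\rceil$ and $J\ge I-i_0$. To read $H^mw$ at scale $t$ with error $\delta$, generate the $u_i$ one at a time. Add, modulo $1$, readings of $H^mu_i$ at scales $t2^{-i}$ with error $\delta/(2J)$.

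Apply this rule recursively to $H^mu=H^{\lceil m/2\rceil}(H^{\lfloor m/2\rfloor}u)$, and once more with $w=h$. For $m\le4r$, the depth is $O(\log r)$. Each level divides $\delta$ by at most $2J$ and increases $\log(1+|t|)$ by $O(\log(N/\delta))$.

Start with $\log(1+|t|)=O(B+\log N)$ and $\delta_0=\varepsilon/(32\kappa r\sqrt N)$. Then $J=C(B+\log N)^2$ suffices at every level. A reading takes $J^{O(\log r)}$ calls. Each level stores $O(1)$ vectors with $O(\log(1/\delta_0)+\log r\log J)$ bits per coordinate.

We obtain the moments by a double loop over the expansions (10) of $h$ and $H^mh$. They and the coefficients $p_m$ of $p$ occupy $O(rB)$ bits.

Finally, $\|p(H)h\|\le2\kappa$, so $p(H)h/(8\kappa)$ is determined by its value modulo $1$. Adding readings of $H^mh$ at scales $p_m/(8\kappa)$ with error $\delta_0$ recovers $p(H)h$ to within $\varepsilon/2$. ∎

### A.5 Related Work

Greenbaum [5] showed that finite-precision conjugate gradients behaves like the exact method on a matrix whose eigenvalues fill tiny intervals. Musco, Musco and Sidford [6] proved polynomial degree lower bounds on such intervals. Theirs is the closest earlier work, and the geometric spectrum and weighted potential in Sec A.3 follow it. These results do not bound general methods with exact gradients. Indeed, the interval degree can be a power of $\kappa$ when $r$ is polylogarithmic in $\kappa$, whereas Theorem 4.2 then gives polylogarithmically many calls.

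With exact iterates, the optimality of Krylov methods goes back to Nemirovsky [7]. Chewi et al. [8] reduce randomized adaptive methods to block Krylov methods, and Step 2 of Sec A.2 is a version of that idea. The new ingredients are the determinant bound in Step 3 and its conversion into root distances in Step 5. The arrowhead pencil of Sec A.1 is a scaled Lagrange companion pencil [18]. Splitting a product into low-precision products is standard [19], and the halving recursion in Sec A.4 follows Savitch [20].

Woodworth and Srebro [9] posed the memory–query tradeoff for convex optimization. Subsequent lower bounds use nonsmooth functions or feasibility problems [10, 11, 12]. For linear problems, memory lower bounds are known when the equations arrive as samples or as a stream [13, 14]. Recent linear-system solvers use modular arithmetic to save space or bit operations [15, 16]. They rely on matrices with short integer entries, whereas our hard matrices have generic real entries and are accessed only through gradients.
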